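# Universal critical temperatures for a line search governed by the Metropolis criterion on the trust region ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several recent trust region methods apply the Metropolis criterion to the ratio of actual to predicted reduction in order to avoid local minimizers. In this paper, we ask at which temperature this criterion stops a minimizer from capturing the iterates. We study a backtracking line search that tests the ratio of the linear model, starts from a random length bounded away from zero, and uses nonincreasing temperatures with limit $T$. For a nondegenerate local minimizer that is the lowest point within reach of one step, we find two explicit thresholds $T_*<T_c$ that depend neither on the function nor on the dimension. If $T\le T_*$, the minimizer captures nearby iterates for all gradient-related directions, and this bound is sharp in dimension at least two. It captures the steepest descent and BFGS iterates exactly when $T<T_c$. If $T\ge T_c$, no choice of descent directions converges to it with positive probability. The same analysis shows that the Cauchy method with independent relaxation factors uniform on $(0,c)$ converges almost surely on a strictly convex quadratic if and only if $c<4.5911\ldots$, whereas the classical theory covers $c\le2$.

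**Keywords:** trust region ratio; line search; Metropolis criterion; critical temperature; relaxed Cauchy method

**Mathematics Subject Classification:** 65K05, 90C30, 60G42

## 1. Introduction

Descent methods for unconstrained optimization can be captured by a poor local minimizer. Simulated annealing [9] addresses this by accepting uphill moves with a probability controlled by a temperature. Its Metropolis criterion tests the change in the objective value, and its theory is governed by depths. Hajek [6] proved that, on a finite state space, the critical cooling rate is set by the depth of the deepest nonglobal local minimum.

The idea has since been carried over to smooth optimization. Grapiglia and Sachs [5] and Aminifard and Grapiglia [2] proved complexity bounds for line searches with Metropolis-type relaxation terms. Babaie-Kafaki and Rezaee [3] and Li et al. [11] combined annealing with trust regions. Zhang et al. [14] applied the criterion to a nonmonotone trust region ratio and added a line search, with escape from local optima as a stated aim. However, these works analyze stationarity, and do not determine when a minimizer ceases to attract the iterates. The classical theory does not answer this either, because the ratio is a dimensionless number that carries no information about depth.

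Near a minimizer, a random threshold on the ratio acts as a random relaxation of the exact line search. Raydan and Svaiter [13] proved that the relaxed Cauchy method converges on strictly convex quadratics if the factors lie in $[0,2]$ and have an accumulation point in $(0,2)$. They also proposed drawing the factors at random from this interval. Longer steps occur in the Barzilai–Borwein method [12], where they are computed from the previous iteration. Kalousek [7] and Altschuler and Parrilo [1] analyzed random step sizes through logarithmic moments. Their steps are independent of the iterate, so the eigendirections decouple and the admissible distributions depend on the spectrum. Relaxed Cauchy steps couple all eigendirections, and we know of no earlier sharp threshold for them.

We ask at which temperature a Metropolis test on the ratio releases a minimizer, and which properties of the minimizer decide this. The algorithm of [14] never releases a strict minimizer that it starts close enough to, if its models are uniformly positive definite (Proposition 2.1). We therefore study a variant in which the test stays active at every scale. The following results concern this variant, nonincreasing temperatures, and a nondegenerate minimizer that is the lowest point within reach of one step.

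**Two Universal Temperatures:** One explicit temperature $T_*$ is the exact limit of capture for all gradient-related directions when $n\ge2$. A larger one, $T_c$, is the exact limit for steepest descent and BFGS, and from $T_c$ on no direction rule converges to the minimizer (Theorem 1). Neither value depends on the depth, the Hessian or the dimension.

**A Universal Escape Time:** Above $T_c$, steepest descent started at distance $\delta$ leaves a small fixed ball after asymptotically $\ln(1/\delta)/\Lambda(T)$ iterations, with the same constant $\Lambda(T)$ for every such minimizer (Theorem 2).

**The Exact Range of Random Relaxation:** On strictly convex quadratics, the interval $(0,2)$ of [13] can be widened to $(0,c)$ for uniformly distributed factors exactly when $c<4.5911\ldots$. The corresponding bound for all gradient-related directions is $c\le3$ when $n\ge2$ (Theorem 3).

Section 2 describes the method, Section 3 contains the analysis, Section 4 evaluates the thresholds, and Section 5 concludes the paper.

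## 2. A line search based on the Metropolis criterion

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is continuously differentiable, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Let $0<\tau<1$ and $v>1$. The criterion of [14] draws $l_k$ uniformly from $[e^{-v},e^{-1/v}]$ and accepts a step with ratio $r$ if
$$p:=\min\{1,\exp((r-\tau)/T_k)\}\ge l_k. \tag{2.1}$$
Equivalently, $r\ge\tau-T_k\omega_k$, where $\omega_k=-\ln l_k$ has density proportional to $e^{-y}$ on $[1/v,v]$.

In [14], the step $d_k$ minimizes $m_k(d)=g_k^Td+\frac12d^TB_kd$ over a ball, and
$$r_k=\frac{R_k-f(x_k+d_k)}{-m_k(d_k)},\qquad R_0=f_0,\qquad R_{k+1}=(1-p_k)R_k+p_kf_{k+1}.$$
After a rejection, an Armijo search with reference value $R_k$ is performed along $d_k$. The temperatures decrease geometrically.

**Proposition 2.1.** *Let $z$ be a strict local minimizer near which $\nabla f$ is Lipschitz continuous, and let $B_k\succeq mI$ with $m>0$. For every neighborhood of $z$, all iterates of the algorithm of [14] stay in that neighborhood if $x_0$ is close enough to $z$, whatever random numbers are drawn.*

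*Proof.* Take a closed ball of radius $\varepsilon$ about $z$, inside the neighborhood, on which $z$ is the only minimizer and $\nabla f$ is $L$-Lipschitz. From $m_k(d_k)\le0$ we get $g_k^Td_k\le0$ and $\|d_k\|\le2\|g_k\|/m$. Hence an iteration starting in the ball multiplies the distance to $z$ by at most $A=1+2L/m$. Let $\mu>f(z)$ be the minimum of $f$ on $\varepsilon/A\le\|x-z\|\le\varepsilon$, and choose $k_0$ with $vT_k\le\tau$ for $k\ge k_0$.

If $x_0$ is close enough to $z$, then $\|x_k-z\|<\varepsilon/A$ and $f_k<\mu$ for all $k\le k_0$, so $R_{k_0}<\mu$. For $k\ge k_0$, an accepted step has $r_k\ge0$. Thus both branches give $f_{k+1}\le R_k$ and $R_{k+1}\le R_k$. By induction, $x_{k+1}$ lies in the ball and $f_{k+1}<\mu$, which forces $\|x_{k+1}-z\|<\varepsilon/A$. □

Keeping the temperature high is not enough to change the situation. For example, the ratio of a Newton step tends to $1$ near a nondegenerate minimizer, and then (2.1) holds for every $l_k$. We therefore keep the first trial length away from zero and use (2.1) throughout the backtracking. The ratio is taken with the reference value $f_k$ and the linear model. Finally, we randomize the first trial length, so that the steps are not confined to a fixed grid.

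**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $0<\tau<1$, $v>1$, $0<\lambda<1$, $0<\underline\Delta\le\overline\Delta$, and a deterministic nonincreasing sequence $T_k>0$ with limit $T\ge0$. Set $k:=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Using any information available so far, choose $\Delta_k\in[\underline\Delta,\overline\Delta]$ and a unit vector $w_k$ with $g_k^Tw_k<0$.

**Step 3.** Draw $l_k$ uniformly from $[e^{-v},e^{-1/v}]$ and $u_k$ uniformly from $(0,1)$, independently of each other and of the past.

**Step 4.** Let $t_k$ be the first of the lengths $t=\Delta_k\lambda^{u_k+i}$, $i=0,1,\ldots$, for which (2.1) holds with
$$r=\frac{f_k-f(x_k+tw_k)}{-t\,g_k^Tw_k}.$$

**Step 5.** Set $x_{k+1}=x_k+t_kw_k$ and $k:=k+1$, and go to Step 1.

**Remark 2.1.** Step 4 terminates because $r\to1$ as $t\to0$. We single out three kinds of direction rules.

- *Steepest descent* takes $w_k=-g_k/\|g_k\|$.
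- *BFGS* takes $w_k$ along $-B_k^{-1}g_k$. Here $B_0\succ0$ is fixed, and $B_k$ receives the BFGS update with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$ whenever $s_k^Ty_k>0$.
- A rule is *gradient-related* if $-g_k^Tw_k\ge\zeta\|g_k\|$ for a constant $\zeta>0$. This includes the directions of the trust region steps $d_k$ when $mI\preceq B_k\preceq MI$.

Let $\omega$ have the law of $\omega_k$, and let $u$ be independent of it and uniform on $(0,1)$. Define
$$c(T)=2(1-\tau+T\omega),\qquad\theta(T)=c(T)\lambda^u,\qquad\Lambda(T)=\mathbb E\ln|1-\theta(T)|.$$
The two critical temperatures are the positive solutions of
$$\mathbb E(1-\theta(T_*))^2=1,\qquad\Lambda(T_c)=0. \tag{2.2}$$
They depend only on $\tau$, $v$ and $\lambda$.

## 3. Convergence analysis

We fix a local minimizer $z$ and make the following assumptions.

**Assumption 3.1.** *The Hessian of $f$ exists and is Lipschitz continuous near $z$, and $H=\nabla^2f(z)$ is positive definite.*

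**Assumption 3.2.** *$f(x)>f(z)$ whenever $0<\|x-z\|\le\overline\Delta$.*

Assumption 3.2 excludes a direct jump from near $z$ to a lower basin, which could happen even at zero temperature. We say that $z$ **captures** the iterates if the probability that $x_k\to z$ R-linearly tends to $1$ as $x_0\to z$. We say that $z$ **repels** them if $\mathbb P(x_k\to z)=0$ for every $x_0\ne z$.

**Remark 3.1.** We take $z=0$ and $f(z)=0$. Near $0$, the quantities $f(x)$, $\|x\|^2$ and $\|\nabla f(x)\|^2$ are comparable. Each trial length has a density, so almost surely no iterate equals $0$ if $x_0\neq0$. We write $\mathbb E_k$ for the expectation given everything before Step 3 of iteration $k$. The constants $C$, and those in $O(\cdot)$, do not depend on $k$ or $x_0$. Finally, put
$$\hat\rho_k=\frac{(g_k^Tw_k)^2}{(w_k^THw_k)(g_k^TH^{-1}g_k)}\in(0,1].$$
For a gradient-related rule, $\hat\rho_k$ is bounded away from zero.

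**Lemma 3.1.** *Each equation in (2.2) has exactly one positive solution, and $T_*<T_c$. The function $\Lambda$ is negative on $[0,T_c)$ and strictly increasing on $[T_c,\infty)$. Moreover, let $\phi_T(s)=\mathbb E\ln|1-s\theta(T)|$. For $0<s\le1$, we have $\phi_T(s)<0$ if $T<T_c$, and $\phi_T(s)\le\Lambda(T)$ if $T\ge T_c$.*

*Proof.* We have $\phi_T(s)=\mathbb E\psi(sc(T))$, where
$$\psi(y)=\mathbb E\ln|1-y\lambda^u|,\qquad\psi'(y)=\frac{\ln|1-y|-\ln|1-\lambda y|}{y\ln(1/\lambda)}.$$
Thus $\psi$ is continuous, decreases from $\psi(0)=0$ on $(0,2/(1+\lambda))$, and then increases to infinity. For each $b\ge0$, the function $\psi-b$ is therefore negative on some interval $(0,y_b)$ and positive on $(y_b,\infty)$.

We claim that, for $b\ge0$, $0\le T\le T'$ and $0<s\le1$ with $(s,T)\ne(1,T')$,
$$\Lambda(T')\le b\quad\Longrightarrow\quad\phi_T(s)<b. \tag{3.1}$$
If $T=0$, this follows from $0<s\theta(0)<2$. Otherwise we use the likelihood ratio argument of Karlin and Rubin [8]. The variable $sc(T)$ has a density $q\propto e^{-y/(2sT)}$ on an interval $[a_1,a_2]$. The variable $c(T')$ has a density $q'\propto e^{-y/(2T')}$ on $[a_1',a_2']$. Here $sT<T'$, $a_1<a_1'$ and $a_2<a_2'$.

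The hypothesis of (3.1) forces $y_b>a_1'$, and the conclusion is immediate if $y_b\ge a_2$. In the remaining case, put $K=q(y_b)/q'(y_b)$. Then $q-Kq'$ is nonnegative to the left of $y_b$, nonpositive to the right, and not almost everywhere zero. Hence
$$\phi_T(s)-b=\int(\psi-b)q<K\int(\psi-b)q'\le0.$$

The function $\Lambda$ is continuous, negative at $0$, and tends to infinity. All assertions about $\Lambda$, $T_c$ and $\phi_T$ now follow from (3.1).

Finally, $\mathbb E(1-\theta(T))^2-1$ is a convex quadratic polynomial in $T$ that is negative at $0$. It has one positive root $T_*$, beyond which it increases. By the strict Jensen inequality, $2\Lambda(T_*)<\ln1=0$, so $T_*<T_c$. □

The next lemma shows that, near $z$, an iteration is a randomly relaxed exact line search.

**Lemma 3.2.** *If $x_k\neq 0$ is small enough, then, for every direction $w_k$,*
$$x_{k+1}=x_k-(1+O(\|x_k\|))\,\theta_k\,\frac{g_k^Tw_k}{w_k^THw_k}\,w_k, \tag{3.2}$$
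$$f_{k+1}=(1-\rho_k+\rho_kX_k)f_k,\qquad(g_{k+1}^Tw_k)^2=(1+O(\|x_k\|))X_k\,(g_k^Tw_k)^2. \tag{3.3}$$
*Here $\theta_k$ has conditional law $\theta(T_k)$, the number $\rho_k\in(0,1]$ is determined by the past, $X_k\ge0$, and*
$$\rho_k=(1+O(\|x_k\|))\hat\rho_k,\qquad X_k=(1-\theta_k)^2+O(\|x_k\|),\qquad\mathbb E_k\ln X_k=2\Lambda(T_k)+O(\|x_k\|^{1/2}). \tag{3.4}$$
*In particular, $\|x_{k+1}\|\le C\|x_k\|$. Also, $\theta_k$ is within $2v(T_k-T)$ of a variable with conditional law $\theta(T)$.*

*Proof.* Put $\varphi(t)=f(x_k+tw_k)$, $\eta=-g_k^Tw_k=O(\|x_k\|)$, $h=w_k^THw_k$ and $c_k=2(1-\tau+T_k\omega_k)$. The numbers $c_k$ lie in a fixed compact subset of $(0,\infty)$. The test in Step 4 reads
$$\frac{\varphi(t)-\varphi(0)+\eta t}{t}\le\frac{c_k\eta}{2}. \tag{3.5}$$

Choose $\varepsilon_1\in(0,\overline\Delta)$ such that $\nabla^2f$ is Lipschitz and $\nabla^2f\succeq H/2$ on the ball of radius $2\varepsilon_1$. By Assumption 3.2 and uniform continuity, $\varphi$ exceeds a fixed positive constant on $[\varepsilon_1,\overline\Delta]$ when $x_k$ is small. Hence (3.5) fails there.

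On $(0,\varepsilon_1]$, the left side of (3.5) increases from $0$ and is at least $ht/4$. The acceptable lengths therefore form an interval $(0,a]$ with $a\le2c_k\eta/h$. Similarly, $\varphi$ has a unique minimizer $t^*\le2\eta/h$ on $[0,\varepsilon_1]$. On $[0,\max\{a,t^*\}]$ we have $\varphi''=(1+O(\|x_k\|))h$, so
$$a=(1+O(\|x_k\|))\,c_k\eta/h,\qquad t^*=(1+O(\|x_k\|))\,\eta/h.$$

For small $x_k$ we have $a<\lambda\underline\Delta$. Then $t_k=a\lambda^{u'}$, where $u'$ is the fractional part of $u_k+\log_\lambda(\Delta_k/a)$. Given the past and $\omega_k$, the variable $u'$ is uniform on $(0,1)$. This proves (3.2) with $\theta_k=c_k\lambda^{u'}$. Replacing $T_k$ by $T$ in $c_k$ proves the last assertion of the lemma.

Now define
$$\rho_k=\frac{\varphi(0)-\varphi(t^*)}{\varphi(0)},\qquad X_k=\frac{\varphi(t_k)-\varphi(t^*)}{\varphi(0)-\varphi(t^*)}.$$
The first identity in (3.3) is exact, and $\rho_k\le1$ because $\varphi(t^*)\ge0$. Up to factors $1+O(\|x_k\|)$, we have $\varphi(t)-\varphi(t^*)=\frac h2(t-t^*)^2$ and $\varphi'(t)=h(t-t^*)$ on the interval above, and $f_k=\frac12g_k^TH^{-1}g_k$. This gives the second identity in (3.3), the estimate for $\rho_k$, and
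$$X_k=(1+O(\|x_k\|))\bigl(1-(a/t^*)\lambda^{u'}\bigr)^2,\qquad a/t^*=(1+O(\|x_k\|))c_k.$$
The estimate for $X_k$ follows, and so does $\mathbb E_k\ln X_k=2\mathbb E_k\psi(a/t^*)+O(\|x_k\|)$. Since $\psi'$ is locally square integrable, $\psi$ is locally Hölder continuous with exponent $1/2$. This proves (3.4). □

**Lemma 3.3.** *Let $N$ be the first index with $\|x_N\|>\varepsilon$, and let $\gamma>0$. Suppose that an adapted sequence $V_k$ satisfies $V_0\le C\|x_0\|^\gamma$ and $V_k\ge\|x_k\|^\gamma/C$ for $k\le N$. Suppose also that $\mathbb E_kV_{k+1}\le q_kV_k$ for $k<N$, with constants $q_k>0$ such that $q_k\le q$ for all large $k$. Then, for a constant $C'$ and all $K$,*
$$\mathbb P(N\le K)\le C'\|x_0\|^\gamma\max\{1,q\}^K. \tag{3.6}$$
*If $q<1$, then $z$ captures the iterates.*

*Proof.* The sequence $V_k/(q_0\cdots q_{k-1})$, stopped at $N$, is a nonnegative supermartingale, and $q_0\cdots q_{k-1}\le Cq^k$. The maximal inequality gives (3.6). If $q<1$, then $\mathbb P(N<\infty)\le C'\|x_0\|^\gamma$. The supermartingale is almost surely bounded, so $V_k=O(q^k)$ on the event $N=\infty$. □

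For steepest descent, $\hat\rho_k$ can be small when $H$ is ill-conditioned. When $T>T_*$, the value $\ln f_k$ may then increase on average, so $f$ cannot serve as a Lyapunov function. We instead weight the eigencomponents in increasing order of their eigenvalues. This ordering goes back to Raydan's proof in [12].

**Lemma 3.4.** *Let $\theta>0$ be bounded and have a bounded density. Let $b\ge0$, and suppose that $\mathbb E\ln|1-s\theta|<b$ for all $0<s\le1$. Write $\xi_1,\ldots,\xi_n$ for the coordinates of $x$ in an orthonormal eigenbasis of $H$, with eigenvalues $\mu_1\le\cdots\le\mu_n$. Then there are $p,\sigma\in(0,1)$ and $q<e^{pb}$ such that $V(x)=\sum_i\sigma^i|\xi_i|^p$ satisfies*
$$\mathbb E\,V\!\left(x-\theta\,\frac{Hx}{h(x)}\right)\le qV(x)\quad\text{for all }x\ne0,\qquad\text{where }h(x)=\frac{x^TH^3x}{x^TH^2x}. \tag{3.7}$$
*If $\theta=\theta(T)$, then the steepest descent iterates of Algorithm 2.1 satisfy the hypotheses of Lemma 3.3 with $V_k=V(x_k)$, $\gamma=p$, a small $\varepsilon$, and some $q<e^{pb}$.*

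*Proof.* Let $\kappa=\mu_n/\mu_1$. The step in (3.7) multiplies $\xi_i$ by $1-s_i\theta$, where $s_i=\mu_i/h(x)\in[1/\kappa,\kappa]$.

The function $\phi(s)=\mathbb E\ln|1-s\theta|$ is continuous on $(0,\infty)$. Hence $\phi\le b-2\epsilon$ on $[1/\kappa,1+\epsilon]$ for some $\epsilon>0$. On this interval $|1-s\theta|$ and $\mathbb E\ln^2|1-s\theta|$ are bounded, so
$$\mathbb E|1-s\theta|^p\le1+p\phi(s)+Cp^2.$$
Fix $p$ so small that the right side is at most $q_0:=1+p(b-\epsilon)<e^{pb}$. On $[1/\kappa,\kappa]$, the same expectation is at most a constant $C_1$.

Suppose that $s_i>1+\epsilon$. The number $h(x)$ is the average of the $\mu_j$ with weights proportional to $\mu_j^2\xi_j^2$, and $h(x)<\mu_i/(1+\epsilon)$. Thus the indices $j<i$ carry at least the fraction $\epsilon/(1+\epsilon)$ of the total weight. It follows that $|\xi_i|\le C_2|\xi_j|$ for some $j<i$, where $C_2$ depends only on $n$, $\kappa$ and $\epsilon$. Consequently,
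$$\sigma^i|\xi_i|^p\le C_2^p\,\sigma\,\sigma^j|\xi_j|^p\le C_2^p\,\sigma V(x).$$
Summing separately over $s_i\le1+\epsilon$ and $s_i>1+\epsilon$, we obtain (3.7) with $q=q_0+nC_1C_2^p\sigma$. This is less than $e^{pb}$ for small $\sigma$.

For Algorithm 2.1, we have $g_k=Hx_k+O(\|x_k\|^2)$. By Lemma 3.2, $x_{k+1}$ differs by $O((\|x_k\|+T_k-T)\|x_k\|)$ from the point in (3.7) with $x=x_k$. Since $V$ is subadditive and comparable to $\|x\|^p$,
$$\mathbb E_kV(x_{k+1})\le\bigl(q+C(\|x_k\|+T_k-T)^p\bigr)V(x_k).$$
This proves the last assertion, after $q$ is increased slightly. □

**Lemma 3.5.** *If $T<T_c$, then $z$ captures the BFGS iterates.*

*Proof.* We use the function $\Psi(B)=\operatorname{tr}B-\ln\det B>0$ of Byrd and Nocedal [4]. If $B_+$ is the BFGS update of $B\succ0$ with $s^Ty>0$, they show that
$$\Psi(B_+)\le\Psi(B)+\frac{y^Ty}{s^Ty}-1-\ln\frac{s^Ty}{s^Ts}+\ln\frac{(s^TBs)^2}{\|s\|^2\|Bs\|^2}.$$
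Apply this to $\tilde B_k=H^{-1/2}B_kH^{-1/2}$, $s=H^{1/2}s_k$ and $y=H^{-1/2}y_k$. For small $x_k$, we have $\|y-s\|\le C\|x_k\|\,\|s\|$. The last fraction equals $\hat\rho_k$, because $B_ks_k$ is parallel to $g_k$. Hence
$$\Psi(\tilde B_{k+1})\le\Psi(\tilde B_k)+\ln\hat\rho_k+C\|x_k\|.$$

Since $\Lambda(T)<0$, there is $p\in(0,1/2)$ with $\mathbb E|1-\theta(T)|^{2p}<1$. The function
$$\chi(\rho)=\mathbb E\bigl(1-\rho+\rho(1-\theta(T))^2\bigr)^p$$
is continuous on $[0,1]$, and $\chi(1)<1$. For a large enough exponent $A$, we therefore have $q:=\max_{0\le\rho\le1}\rho^A\chi(\rho)<1$.

Put $V_k=f_k^p\exp(A\Psi(\tilde B_k))$. By Lemma 3.2,
$$\mathbb E_kV_{k+1}\le e^{AC\|x_k\|}\bigl(q+C(\|x_k\|+T_k-T)^p\bigr)V_k.$$
Lemma 3.3 with $\gamma=2p$ completes the proof. □

**Lemma 3.6.** *The minimizer $z$ repels the iterates in each of the following cases:*

*(1) $T\ge T_c$, with arbitrary directions;*

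*(2) $T>T_*$ and $\hat\rho_k\le\rho_0$ for all $k$, where $\rho_0>0$ is a sufficiently small constant.*

*Proof.* Let $Y_k=\ln(1/f_k)$ and $D=Y_{k+1}-Y_k=-\ln(1-\rho_k+\rho_kX_k)$. We show that
$$\mathbb E_k\sqrt{Y_{k+1}}\le\sqrt{Y_k} \tag{3.8}$$
whenever $x_k$ lies in a small ball about $0$, chosen so that $Y_k,Y_{k+1}>0$. Concave test functions of this kind are due to Lamperti [10]. By concavity, $\mathbb E_kD\le0$ is sufficient for (3.8).

(1) By Lemma 3.1, $\Lambda(T_k)\ge0$. Since $\Lambda(T_c)=0$, the variable $\theta(T_c)$ exceeds $2$ with positive probability, and $\theta(T_k)$ is stochastically at least as large. By (3.4), there is $\epsilon>0$ such that, for small $x_k$, the event $X_k\ge1+\epsilon$ has conditional probability at least $\epsilon$.

*Case 1.* Let $\rho_k\le1/2$. Concavity of the logarithm gives $-D\ge2\rho_k\ln\frac{1+X_k}2$. The difference $\ln\frac{1+X_k}2-\frac12\ln X_k$ is nonnegative, and it is at least a constant $\epsilon'>0$ when $X_k\ge1+\epsilon$. Therefore, for small $x_k$,
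$$-\mathbb E_kD\ge2\rho_k\bigl(\epsilon\epsilon'+\Lambda(T_k)-C\|x_k\|^{1/2}\bigr)\ge0.$$

*Case 2.* Let $\rho_k>1/2$. Concavity gives $-D\ge\rho_k\ln X_k$, so $\mathbb E_kD\le C\|x_k\|^{1/2}\le Ce^{-Y_k/4}$. With $D_-=\max\{-D,0\}$, we also have $\mathbb E_kD_-^2\ge\epsilon\ln^2(1+\epsilon/2)$. The elementary inequality
$$\sqrt{Y+D}\le\sqrt Y+\frac D{2\sqrt Y}-\frac{D_-^2}{8Y^{3/2}}\qquad(D\ge-Y)$$
now gives (3.8) when $Y_k$ is large.

(2) Since $T_k\ge T>T_*$, we have $\mathbb E_kX_k\ge1+\epsilon$ for some $\epsilon>0$ and all small $x_k$. The variables $X_k$ are bounded, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence $-\mathbb E_kD\ge\epsilon\rho_k-C\rho_k^2\ge0$ if $\rho_0$ is small enough.

In both cases, start $\sqrt{Y_k}$ at an index $j$ at which $x_j$ is in the ball, and stop it on leaving the ball. This is a nonnegative supermartingale, so its limit is almost surely finite. The event that $x_k$ stays in the ball from index $j$ on and $f_k\to0$ is therefore null. Taking the union over $j$ completes the proof. □

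**Theorem 1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with limiting temperature $T$.*

*(a) If $T\le T_*$, then $z$ captures the iterates for every gradient-related rule.*

*(b) If $T>T_*$ and $n\ge2$, then $z$ repels the iterates for some rule of the form $w_k\propto-B_k^{-1}g_k$ with $mI\preceq B_k\preceq MI$, where $0<m\le M$.*

*(c) If $T<T_c$, then $z$ captures the steepest descent iterates and the BFGS iterates.*

*(d) If $T\ge T_c$, then $z$ repels the iterates for every direction rule.*

*Proof.* (a) We have $\hat\rho_k\ge\rho_1$ for some $\rho_1>0$, and $\mathbb E(1-\theta(T))^2\le1$. By the strict Jensen inequality and compactness,
$$q:=\max_{\rho_1\le\rho\le1}\mathbb E\bigl(1-\rho+\rho(1-\theta(T))^2\bigr)^{1/2}<1.$$
Lemma 3.2 gives $\mathbb E_kf_{k+1}^{1/2}\le(q+C(\|x_k\|+T_k-T)^{1/2})f_k^{1/2}$, so Lemma 3.3 applies.

(b) Take $\rho_0<1$ as in Lemma 3.6. Let $e=-H^{-1/2}g_k/\|H^{-1/2}g_k\|$, and choose a unit vector $e'$ with $e^Te'=\sqrt{\rho_0}$. The matrix
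$$P=I-ee^T+e'e'^T/\sqrt{\rho_0}$$
is positive definite, its eigenvalues depend only on $\rho_0$, and $Pe=e'$. Put $B_k=H^{1/2}P^{-1}H^{1/2}$. Then $-B_k^{-1}g_k$ is a positive multiple of $H^{-1/2}e'$, so $\hat\rho_k=\rho_0$. Now apply Lemma 3.6(2).

(c) For steepest descent, combine Lemma 3.1, Lemma 3.4 with $b=0$, and Lemma 3.3. For BFGS, use Lemma 3.5.

(d) This is Lemma 3.6(1). □

**Corollary 3.1.** *Suppose that $f$ has a unique global minimizer and a nonglobal local minimizer, both satisfying Assumptions 3.1 and 3.2. Use steepest descent or BFGS directions in Algorithm 2.1. For every nonincreasing temperature schedule, there is a nonempty open set of starting points from which the iterates converge to the global minimizer with probability less than $1/2$.*

*Proof.* If $T<T_c$, the nonglobal minimizer captures the iterates. If $T\ge T_c$, the global minimizer repels them. □

**Theorem 2.** *Let Assumptions 3.1 and 3.2 hold, let $T>T_c$, and use steepest descent directions in Algorithm 2.1. For a sufficiently small fixed $\varepsilon>0$, let $N$ be the first index with $\|x_N-z\|>\varepsilon$. Then*
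$$\frac N{\ln(1/\|x_0-z\|)}\longrightarrow\frac1{\Lambda(T)}\quad\text{in }L^1\text{ as }x_0\to z.$$

*Proof.* Put $Z_k=\ln(1/\|g_k\|)$, which is positive for $k\le N$ when $\varepsilon$ is small. We have $\|g_{k+1}\|\ge|g_{k+1}^Tw_k|$ and $|g_k^Tw_k|=\|g_k\|$. Together with (3.3), (3.4) and $\Lambda(T_k)\ge\Lambda(T)$, this gives
$$\mathbb E_kZ_{k+1}-Z_k\le-\Lambda(T)+Ce^{-Z_k/2}.$$
For $W_k=Z_k+\sqrt{Z_k}$, concavity yields
$$\mathbb E_kW_{k+1}-W_k\le\Bigl(1+\frac1{2\sqrt{Z_k}}\Bigr)\bigl(-\Lambda(T)+Ce^{-Z_k/2}\bigr)\le-\Lambda(T)$$
for $k<N$, if $\varepsilon$ is small. Summing over $k<N$ gives
$$\Lambda(T)\,\mathbb EN\le W_0=(1+o(1))\ln(1/\|x_0\|). \tag{3.9}$$

Conversely, let $b'>b>\Lambda(T)$. By Lemma 3.1, Lemma 3.4 applies with this $b$. Use (3.6) on a possibly smaller ball, whose exit time is at most $N$. We obtain $\mathbb P(N\le K)\le C'\|x_0\|^pe^{pbK}$, which tends to zero for $K=\ln(1/\|x_0\|)/b'$.

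Thus the negative part of $N/\ln(1/\|x_0\|)-1/\Lambda(T)$ tends to zero in probability. It is bounded, so it also tends to zero in $L^1$. By (3.9), the positive part does as well. □

On quadratics the same arguments are global. Put
$$\psi_0(y)=\frac1y\int_0^y\ln|1-t|\,dt=\Bigl(1-\frac1y\Bigr)\ln|y-1|-1,$$
and let $c^*=4.5911\ldots$ be the root of $(c-1)\ln(c-1)=c$ in $(2,\infty)$.

**Theorem 3.** *Let $f(x)=\frac12x^THx$ with $H\succ0$, and let $x_0\ne0$. Consider the relaxed exact line search*
$$x_{k+1}=x_k-\theta_k\frac{g_k^Tw_k}{w_k^THw_k}w_k,$$
*where each $\theta_k$ is uniform on $(0,c)$ and independent of the past, including $w_k$. The following statements hold almost surely.*

*(a) If $c<c^*$, the steepest descent and BFGS iterates converge R-linearly to $0$.*

*(b) If $c\ge c^*$, the iterates fail to converge to $0$, whatever the direction rule. The steepest descent iterates are unbounded, and they satisfy $\lim_k\frac1k\ln\|x_k\|=\psi_0(c)$.*

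*(c) If $c\le3$, every gradient-related rule converges R-linearly to $0$. If $c>3$ and $n\ge2$, some gradient-related rule gives $f_k\to\infty$.*

*Proof.* Relations (3.2) and (3.3) hold on all of $\mathbb R^n$ without error terms, with $\rho_k=\hat\rho_k$ and $X_k=(1-\theta_k)^2$. Moreover,
$$\mathbb E\ln|1-s\theta_k|=\psi_0(sc),\qquad\mathbb EX_k=1-c+c^2/3.$$
The function $y\psi_0(y)$ decreases on $(0,2)$ and increases afterwards, so $\psi_0<0$ exactly on $(0,c^*)$. Also, $\psi_0'(y)=(y+\ln(y-1))/y^2>0$ for $y\ge2$.

(a) For steepest descent, use (3.7) with $b=0$. For BFGS, use the function $V_k$ from the proof of Lemma 3.5. In both cases $\mathbb EV_k\le q^kV_0$ with $q<1$, and the Borel–Cantelli lemma gives R-linear convergence.

(b) The proof of Lemma 3.6(1) uses only (3.3), $\mathbb E\ln X_k\ge0$ and $\mathbb P(\theta_k>2)>0$. It therefore gives the first claim. For steepest descent, (3.3) gives
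$$\ln\|g_k\|\ge\ln\|g_0\|+\sum_{j<k}\ln|1-\theta_j|.$$
The right side is a nondegenerate random walk with drift $\psi_0(c)\ge0$. It is unbounded above, and the strong law gives $\liminf\frac1k\ln\|x_k\|\ge\psi_0(c)$. For each $b>\psi_0(c)$, inequality (3.7) gives $\sum_ke^{-pbk}\,\mathbb EV(x_k)<\infty$. Hence $\limsup\frac1k\ln\|x_k\|\le b$.

(c) We have $\mathbb EX_k\le1$ exactly when $c\le3$. In that case, the proof of Theorem 1(a) gives $\mathbb Ef_k^{1/2}\le q^kf_0^{1/2}$ with $q<1$. If $c>3$, use the rule from Theorem 1(b). Then $\ln f_k$ is a random walk with drift
$$\mathbb E\ln(1-\rho_0+\rho_0X_k)=\rho_0(\mathbb EX_k-1)+O(\rho_0^2),$$
which is positive for small $\rho_0$. □

## 4. Numerical values of the thresholds

We evaluate (2.2) for the parameters used in [14], namely $\tau=0.25$, $v=100$ and $\lambda=0.5$. These values are illustrative and play no part in the proofs.

The first equation in (2.2) is equivalent to $(1+\lambda)\,\mathbb Ec(T_*)^2=4\,\mathbb Ec(T_*)$. Up to negligible terms, $\mathbb E\omega=1.01$ and $\mathbb E\omega^2=2.0201$, so it becomes
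$$12.1206\,T_*^2+1.01\,T_*-2.625=0.$$
The second equation is solved by quadrature. Table 1 collects the results.

**Table 1.** Exact ranges of convergence, which are local for Algorithm 2.1 and global for quadratics.

| Method | All gradient-related rules ($n\ge2$) | Steepest descent or BFGS |
|---|---|---|
| Algorithm 2.1 | $T\le T_*\approx0.426$ | $T<T_c\approx1.14$ |
| Uniform relaxation on $(0,c)$, quadratic $f$ | $c\le3$ | $c<c^*\approx4.5911$ |

The schedule $T_k=200\cdot0.9^k$ of [14] falls below $T_c$ after about 50 iterations. Slower cooling would not prevent capture, because Theorem 1 depends only on the limit of the schedule.

## 5. Conclusions

In this paper, we determined when a Metropolis test on the trust region ratio, used as a line search with a linear model, lets a minimizer capture the iterates. For nondegenerate minimizers that are lowest within reach of one step, the answer is given by two temperatures that do not depend on the problem. With steepest descent or BFGS directions, all such minimizers lose their stability at the same temperature, including the global one. Unlike the classical criterion, this test therefore cannot make the iterates converge to the global minimizer by cooling. The analysis also gives the exact range of uniform random relaxation for the Cauchy method on strictly convex quadratics.

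The results for nonquadratic functions are local. Above $T_c$, they do not assert that the iterates leave the whole basin of the minimizer. We also have not determined how the thresholds change when $f_k$ is replaced by the nonmonotone reference value $R_k$.
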